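# A Short Proof of the Semi-Continuous Convex Hull Description in Fuel-Constrained Unit Commitment

Claude

*Autonomous unpublished manuscript*

A generator with a limited fuel supply produces, in each of $T$ periods, either nothing or an amount in $[a,b]$, and its total output is at most $Q$. For $0<a<b$ and $0<Q<Tb$, we give a short, self-contained proof of the linear description of the convex hull of this set found by Pan, Zhao, Li, and Qiu (2022). Their inequalities say that every sum of $k$ outputs is at most the $k$th partial sum of a mixture of two feasible schedules, and one summation by parts then finishes the proof. No classification of extreme points or facets is needed. We also determine exactly when these inequalities define facets, which corrects the published claim in one boundary case. Under the assumptions of the original model, we add short proofs of its NP-hardness and, for minimum-up times of at least two periods, of the validity of its look forward and look backward inequalities.

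*Key words*: unit commitment; fuel supply constraint; semi-continuous knapsack; convex hull; majorization

## 1. Introduction

Supply contracts, pipeline limits, and emission caps can all restrict the total amount that a thermal generator produces over a day. Such restrictions have been included in unit commitment (UC) models since at least Cohen & Wan (1987). They interact with the generator's minimum output level, because every additional online period uses up a fixed part of the budget. A linear relaxation captures this effect poorly.

Pan et al. (2022) study the resulting fuel-constrained self-scheduling UC (FSUC) problem. Their central polyhedral result, which we take as their main theorem, is a complete linear description of the convex hull of the outputs allowed by the generation bounds and the fuel limit (their Propositions 3 and 4). Their proof, the only earlier one that we know of, has three stages. It classifies the extreme points, checks the inequalities on each class, and then uses exchange arguments to identify an arbitrary facet with one of the inequalities.

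Several related sets have been studied. Padberg et al. (1985) treat single-node flow sets with a constant capacity and no lower bounds. Constantino (1998) treats a constant lower bound when the capacity is large, and Agra & Constantino (2006) treat constant lower and upper bounds with general integer variables. De Farias & Zhao (2013) derive cuts for general semi-continuous knapsack sets. Grobben et al. (2025) give a compact perfect formulation for uniform bounds with binary indicator variables. For UC without a fuel limit, Rajan & Takriti (2005) describe the minimum-up/-down time polytope, and Pan & Guan (2016) derive inequalities that also account for ramping.

The ideas behind our proof are classical. Comparing partial sums to establish membership in a symmetric convex set goes back to Rado (1952), and summation by parts is the usual justification of the greedy algorithm of Edmonds (1970). The work closest in method is Kim et al. (2022), which uses majorization to convexify a permutation-invariant set once the hull of its sorted part is known. Our validity argument is a split argument in the sense of Cook et al. (1990), applied to the number of online periods. The two schedules that we use appear among the extreme points listed by Pan et al. (2022). What we add is the observation that a single mixing weight, read off from the total output, turns their inequalities into the required comparisons of partial sums.

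The contributions of this paper are the following.

1. We prove the convex hull description (Proposition 2) for all $0<a<b$ and $0<Q<Tb$. The proof is in Appendix A.2, and the only outside fact it uses is the separation theorem for convex sets. The classification of extreme points becomes a corollary.
2. We prove the accompanying facet claim except in one boundary case, where we show that it is false (Proposition 3).
3. Under the assumptions in Section 2, we shorten the proofs of the other headline results of Pan et al. (2022): NP-hardness (Proposition 1) and the validity of the look forward and look backward inequalities (Propositions 4 and 5). The main proof does not depend on these.

We do not revisit their separation algorithms, their results on the dimension and facets of the full FSUC polytope, or their experiments.

Section 2 recalls the model, Section 3 states the polyhedral results, and Section 4 concludes. The proofs are collected in Appendix A.

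## 2. The Model

Let $\mathcal T=\{1,\dots,T\}$. In period $t$, the variable $x_t$ is the output, $y_t$ indicates that the generator is online, and $u_t$ indicates a start-up. We write $a$ and $b$ for the generation bounds, which Pan et al. (2022) denote by $\underline C$ and $\overline C$. The minimum-up and minimum-down times are positive integers $L$ and $\ell$. The ramp limit is $V>0$, the start-up/shut-down ramp limit is $\overline V$, and the fuel limit is $Q$. For $A\subseteq\mathcal T$, let $x(A)=\sum_{t\in A}x_t$. Given initial conditions, the FSUC problem is

$$
\begin{aligned}
\min\quad&\sum_{t\in\mathcal T}\big[f_t(x_t)+c_ty_t+\overline Uu_t+\underline U(y_{t-1}-y_t+u_t)-\xi_tx_t\big]&&\text{(1a)}\\
\text{s.t.}\quad&\textstyle\sum_{i=t-L+1}^{t}u_i\le y_t,&&\text{(1b)}\\
&\textstyle\sum_{i=t-\ell+1}^{t}u_i\le 1-y_{t-\ell},&&\text{(1c)}\\
&y_t-y_{t-1}\le u_t,&&\text{(1d)}\\
&ay_t\le x_t\le by_t,&&\text{(1e)}\\
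&x_t-x_{t-1}\le Vy_{t-1}+\overline V(1-y_{t-1}),&&\text{(1f)}\\
&x_{t-1}-x_t\le Vy_t+\overline V(1-y_t),&&\text{(1g)}\\
&x(\mathcal T)\le Q,&&\text{(1h)}
\end{aligned}
$$

where $y$ and $u$ are binary and (1b)–(1g) hold for all $t\in\mathcal T$. Each $f_t$ is convex, non-decreasing, and piecewise linear with $f_t(0)=0$. The other cost data satisfy $c_t>0$ and $\xi_t,\overline U,\underline U\ge0$. The standing assumptions of the model are

$$0<a<b,\qquad V\le\overline V,\qquad a<\overline V<a+V,\qquad L,\ell\le T-1,\qquad (L+1)a<Q<Tb.$$

**Proposition 1** (Pan et al. 2022, Proposition 1). *Problem (1) is NP-hard.*

## 3. Strong Valid Inequalities

We write $[i,j]_{\mathbb Z}$ for the set of integers from $i$ to $j$, and we let $[k]=[1,k]_{\mathbb Z}$ and $s^+=\max\{s,0\}$. Let $\mathcal D$ be the set of points $(x,y,u)\in\mathbb R^T\times\{0,1\}^T\times\{0,1\}^{T-1}$, with $u=(u_2,\dots,u_T)$, that satisfy (1e), (1h), and the following:

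- (1b) for $t\ge L+1$;
- (1c) for $t\ge\ell+1$;
- (1d), (1f), and (1g) for $t\ge2$.

Inequalities valid for $\mathcal D$ can be used in Problem (1) under any initial conditions.

### 3.1. Semi-Continuous Inequalities

In this subsection we assume only that $0<a<b$ and $0<Q<Tb$. The semi-continuous knapsack set is

$$\mathcal D_{sc}=\big\{x\in(\{0\}\cup[a,b])^T:\ x(\mathcal T)\le Q\big\}.$$

Let

$$\lambda=\lfloor Q/b\rfloor,\qquad r=Q-\lambda b,\qquad \lambda'=\lceil(a-r)/(b-a)\rceil .$$

Then $\lambda<T$, $0\le r<b$, and $\lambda'\ge0$. For $k\in[0,\lambda]_{\mathbb Z}$, define

$$g_k=kb+(\lambda+1-k)a-Q=a-r-(\lambda-k)(b-a).\tag{2}$$

This is the excess over the fuel limit when $k$ periods run at $b$ and $\lambda+1-k$ periods run at $a$. By (2), $g_k>0$ if and only if $k\ge\lambda-\lambda'+1$.

Call $A\subseteq\mathcal T$ *admissible* if its size $k$ satisfies $\lambda-\lambda'+1\le k\le\lambda$. Thus the empty set is admissible exactly when $\lambda'>\lambda$. The inequality of Pan et al. (2022) for an admissible set $A$ is

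$$x(A)+\rho\,x(\mathcal T\setminus A)\le\big[k+\rho(\lambda-k)\big]b,\qquad \rho=1-\frac{r}{a-(\lambda-k)(b-a)}.\tag{3}$$

By (2), $\rho=g_k/(g_k+r)$. Multiplying (3) by $g_k+r>0$ gives the equivalent form

$$g_k\big(x(\mathcal T)-\lambda b\big)\le r\big(kb-x(A)\big).\tag{4}$$

The main result is the following.

**Proposition 2** (Pan et al. 2022, Proposition 4 and the validity part of Proposition 3). *If $0<a<b$ and $0<Q<Tb$, then $\operatorname{conv}(\mathcal D_{sc})$ equals*

$$\mathcal P=\big\{x\in[0,b]^T:\ x(\mathcal T)\le Q,\ \text{and (3) holds for every admissible }A\big\}.$$

The $x$-part of every point of $\mathcal D$ lies in $\mathcal D_{sc}$, so (3) is also valid for $\operatorname{conv}(\mathcal D)$.

The proof uses two points of $\mathcal D_{sc}$:

- The point $v^0$ has its first $\lambda$ entries equal to $b$ and the others equal to $0$.
- If $(\lambda+1)a\le Q$, that is, if $g_0\le0$, the point $v^1$ is built as follows. Put $a$ in the first $\lambda+1$ entries and $0$ elsewhere. Then raise these entries toward $b$, one at a time from the left, until the total is $Q$. This is possible because $Q<(\lambda+1)b$. If $g_0>0$, set $v^1=v^0$.

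When $g_0\le0$, the construction gives

$$v^1([k])=\begin{cases}\min\{kb,\;Q-(\lambda+1-k)a\}=kb-g_k^+,&k\le\lambda,\\ Q,&k>\lambda.\end{cases}\tag{5}$$

**Example 1.** Take $T=6$, $a=4$, $b=6$, and $Q=19$, as in Example 1 of Pan et al. (2022). Then $v^0=(6,6,6,0,0,0)$ and $v^1=(6,5,4,4,0,0)$. The first four partial sums of $(1-\mu)v^0+\mu v^1$ are $6$, $12-\mu$, $18-3\mu$, and $18+\mu$. A point $x$ with total between $18$ and $19$ has the same total as this mixture when $\mu=x(\mathcal T)-18$. With this choice, the comparisons $x_1+x_2\le12-\mu$ and $x_1+x_2+x_3\le18-3\mu$ are exactly (3) for $A=\{1,2\}$ and $A=\{1,2,3\}$.

**Corollary 1** (Pan et al. 2022, Lemma 1). *Every extreme point of $\operatorname{conv}(\mathcal D_{sc})$ has one of two forms, with all unlisted entries equal to zero:*

1. *at most $\lambda$ entries equal to $b$;*
2. *$\lambda-\lambda'$ entries equal to $b$, one entry equal to $r+\lambda'(b-a)$, and $\lambda'$ entries equal to $a$.*

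Proposition 3 of Pan et al. (2022) also asserts that (3) is facet-defining whenever $\lambda\ge\lambda'$. This holds with one exception.

**Proposition 3.** *Let $\lambda\ge\lambda'$, and let $A$ be admissible. Inequality (3) fails to define a facet of $\operatorname{conv}(\mathcal D_{sc})$ if and only if $Q=(\lambda+1)a>\lambda b$ and $|A|\ge2$.*

**Example 2.** Take $T=3$, $a=4$, $b=5$, and $Q=12$, so that $\lambda=\lambda'=2$. These data are allowed by the standing assumptions with $L=1$. Up to scaling, the sets $\{1\}$, $\{2\}$, and $\{1,2\}$ give

$$3x_1+x_2+x_3\le20,\qquad x_1+3x_2+x_3\le20,\qquad 2x_1+2x_2+x_3\le20.$$

The third inequality is the average of the first two, so it is not a facet. The construction in Case 2 of Appendix A.4 of Pan et al. (2022) requires a block of $\lambda-\lambda'-1$ entries, which does not exist here. The convex hull description is unaffected.

### 3.2. Look Forward and Look Backward Inequalities

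We now impose all the standing assumptions of Section 2.

**Definition 1.** For integers $i,j\ge0$, let

$$\Delta(i,j)=\frac{i(i+1)+j(j+1)}2,\qquad \phi(i,j)=\frac{|i(i+1)-j(j+1)|}2+ij,$$

$$\omega_2(i,j)=(i+j+1)a+\phi(i,j)V,\qquad \omega_4(i,j)=a+(i+j+1)\overline V+\phi(i,j)V.$$

**Definition 2.** For $t\in\mathcal T$, let $h=\min\{t-1,T-t\}$. Define $\alpha_t$, $\beta_t$, and $\tau_{t1},\tau_{t2}\in\{0,1\}$ as follows.

(i) If $Q<\omega_2(h,h)$, then $\alpha_t=\beta_t$ is the largest $n$ with $\omega_2(n,n)\le Q$. Set $\tau_{t1}=\tau_{t2}=1$ if $\omega_4(\alpha_t,\beta_t)+a\le Q$, and set both to $0$ otherwise.

(ii) If $\omega_2(h,h)\le Q<\omega_2(t-1,T-t)$, then $t-1\ne T-t$, and there are two possibilities.

- If $t-1>T-t$, set $\beta_t=T-t$ and $\tau_{t2}=0$. Let $\alpha_t$ be the largest $n$ with $\omega_2(n,\beta_t)\le Q$, and set $\tau_{t1}=1$ exactly when $\omega_4(\alpha_t,\beta_t)\le Q$.
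- If $t-1<T-t$, set $\alpha_t=t-1$ and $\tau_{t1}=0$. Let $\beta_t$ be the largest $n$ with $\omega_2(\alpha_t,n)\le Q$, and set $\tau_{t2}=1$ exactly when $\omega_4(\alpha_t,\beta_t)\le Q$.

(iii) If $Q\ge\omega_2(t-1,T-t)$, set $\alpha_t=t-1$, $\beta_t=T-t$, and $\tau_{t1}=\tau_{t2}=0$.

The function $\omega_2$ is symmetric. It increases along the diagonal and in its larger argument, and $\omega_2(0,0)=a<Q$. Hence the maximizing $n$ exists, and it satisfies $n<h$ in (i) and $n<\max\{t-1,T-t\}$ in (ii). In all cases, therefore,

$$\omega_2(\alpha_t,\beta_t)\le Q\qquad\text{and}\qquad W_t:=[t-\alpha_t-\tau_{t1},\,t+\beta_t+\tau_{t2}]_{\mathbb Z}\subseteq\mathcal T.\tag{6}$$

These are the quantities in Definition 2 of Pan et al. (2022), written case by case. Their additional functions $\omega_1$ and $\omega_3$ are evaluated only at equal arguments, where $\omega_1=\omega_2$ and $\omega_3=\omega_4+a$. Define

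$$M_t=\frac{Q+\Delta(\alpha_t,\beta_t)V-(\tau_{t1}+\tau_{t2})a}{\alpha_t+\beta_t+1},\qquad m_t=\max\{\alpha_t+\tau_{t1},\ \beta_t+\tau_{t2}\}.$$

**Lemma 1.** *For every $t\in\mathcal T$, we have $M_t\ge\overline V+(m_t-1)V$, and $x_t\le M_t$ holds on $\mathcal D$.*

To state the two families, let

$$z_i=y_i-\sum_{j=0}^{L-1}u_{i-j}\quad(i\in[L+1,T]_{\mathbb Z}),\qquad w_i=y_{i-1}-y_i+u_i\quad(i\in[2,T]_{\mathbb Z}).$$

By telescoping, $z_{i+L}=y_i-\sum_{j=1}^Lw_{i+j}$. Given $k$, define for $j\in[0,L-1]_{\mathbb Z}$

$$\kappa_j=\begin{cases}j,&j<L-k,\\ \min\{j,\,L-1-j\},&j\ge L-k.\end{cases}$$

**Proposition 4** (Pan et al. 2022, Proposition 8). *Let $L\ge2$, $t\in[L+1,T]_{\mathbb Z}$, and $k\in[2,\beta_t]_{\mathbb Z}$. Suppose that $[t+1,t+\min\{L,k\}-1]_{\mathbb Z}\subseteq S\subseteq[t+1,t+k-1]_{\mathbb Z}$, and let $d_i$ be the successor of $i$ in $S\cup\{t+k\}$. Then the following inequality is valid for $\operatorname{conv}(\mathcal D)$:*

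$$x_t\le\overline Vy_t+V\sum_{j=0}^{L-1}\kappa_ju_{t-j}+V\sum_{i\in S}(d_i-i)z_i+\big(M_t-\overline V-(k-1)V\big)z_{t+k}.\tag{7}$$

**Proposition 5** (Pan et al. 2022, Proposition 9). *Let $L\ge2$, $t\in[2,T-L]_{\mathbb Z}$, and $k\in[2,\alpha_t]_{\mathbb Z}$. Suppose that $[t-\min\{L,k\}+1,t-1]_{\mathbb Z}\subseteq S\subseteq[t-k+1,t-1]_{\mathbb Z}$, and let $d_i$ be the predecessor of $i$ in $S\cup\{t-k\}$. Then the following inequality is valid for $\operatorname{conv}(\mathcal D)$:*

$$x_t\le\overline Vy_t+V\sum_{j=0}^{L-1}\kappa_jw_{t+1+j}+V\sum_{i\in S}(i-d_i)z_{i+L}+\big(M_t-\overline V-(k-1)V\big)z_{t-k+L}.\tag{8}$$

Our proofs of these results keep two devices of the original: summing the outputs over $W_t$, and examining the online interval that contains $t$. They avoid its construction of a schedule that maximizes $x_t$, together with the feasibility checks for that schedule. Proposition 5 follows by reversing time, a symmetry that Tian et al. (2026, Lemma 2) use for a related polytope.

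## 4. Conclusions

With common generation bounds, the convex hull of the semi-continuous knapsack set is determined by two schedules, and the semi-continuous inequalities compare a point with a mixture of them. This gives a direct proof of the description of Pan et al. (2022) and identifies the one case in which the inequalities are not facets. The argument relies on symmetry among the periods. Ramping constraints and time-dependent bounds destroy this symmetry, so hull descriptions in those settings would need a further idea.

## Appendix A: Mathematical Proofs

### A.1. Proof of Proposition 1

We simplify the cost construction of Pan et al. (2022), which places a kink of $f_t$ according to the size of an item. Subset Sum asks whether some subset of the positive integers $s_1,\dots,s_T$ sums to $Q$, and it is NP-complete (Garey & Johnson 1979). We may assume that $T\ge2$, that $0<Q<\sum_ts_t$, and, after scaling, that all these numbers are multiples of $3$. Set

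$$a=L=\ell=1,\qquad b=V=\overline V=\max_ts_t,\qquad \overline U=\underline U=x_0=y_0=0,$$

$$c_t=s_t,\qquad \xi_t=2,\qquad f_t(x)=2(x-s_t)^+.$$

The standing assumptions hold. The ramping constraints are redundant, and every binary $y$ satisfies (1b)–(1d) with $u_t=(y_t-y_{t-1})^+$. The objective equals

$$\sum_{t:\,y_t=1}|x_t-s_t|-x(\mathcal T),$$

which is at least $-Q$. The value $-Q$ is attained exactly when some subset of the $s_t$ sums to $Q$. □

### A.2. Proof of Proposition 2

*Validity.* Let $x\in\mathcal D_{sc}$, and let $A$ be admissible with $|A|=k$. If $x(\mathcal T)\le\lambda b$, the left side of (4) is at most $0$ and the right side is at least $0$. Otherwise, $x$ has at least $\lambda+1$ positive entries, and at least $\lambda+1-k$ of them lie outside $A$. Hence

$$x(A)\le Q-(\lambda+1-k)a=kb-g_k.$$

So the right side of (4) is at least $rg_k$, while the left side is at most $g_kr$ by the fuel limit. Thus $\operatorname{conv}(\mathcal D_{sc})\subseteq\mathcal P$.

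*Completeness.* Let $x\in\mathcal P$. If $x(\mathcal T)\le\lambda b$, put $\mu=0$. Otherwise, put $\mu=(x(\mathcal T)-\lambda b)/r\in(0,1]$. In the latter case $g_0\le0$, since otherwise (4) for $A=\emptyset$ would give $x(\mathcal T)\le\lambda b$. Let $v=(1-\mu)v^0+\mu v^1$. By (5),

$$v([k])=\begin{cases}kb-\mu g_k^+,&k\le\lambda,\\ \lambda b+\mu r,&k>\lambda.\end{cases}$$

It follows that

$$x([k])\le v([k])\qquad\text{for all }k\in\mathcal T.\tag{9}$$

Indeed, for $k>\lambda$ this holds because $x([k])\le x(\mathcal T)\le\lambda b+\mu r$. For $k\le\lambda$, it follows from the bounds $x_t\le b$ if $\mu g_k^+=0$, and it is (4) divided by $r$ if $\mu g_k^+>0$.

Now take any $\pi\in\mathbb R^T$ with $\pi_1\ge\dots\ge\pi_T$. Write $\pi^+=(\pi_1^+,\dots,\pi_T^+)$ and $\pi_{T+1}^+=0$. Summation by parts and (9) give

$$\pi\cdot x\le\pi^+\!\cdot x=\sum_{k=1}^T(\pi_k^+-\pi_{k+1}^+)\,x([k])\le\sum_{k=1}^T(\pi_k^+-\pi_{k+1}^+)\,v([k])=\pi^+\!\cdot v\le\max_{j=0,1}\pi^+\!\cdot v^j.$$

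The number $\pi^+\!\cdot v^j$ is the value of $\pi$ at a point of $\mathcal D_{sc}$, namely $v^j$ with its entries set to zero wherever $\pi_t\le0$. Therefore $\max_{\mathcal P}\pi\cdot x\le\max_{\mathcal D_{sc}}\pi\cdot x$. Both sets are invariant under permutations of the coordinates, so this holds for every $\pi\in\mathbb R^T$. Since $\operatorname{conv}(\mathcal D_{sc})$ is compact, the separation theorem gives $\mathcal P\subseteq\operatorname{conv}(\mathcal D_{sc})$. □

### A.3. Proof of Corollary 1

An extreme point of the polytope $\mathcal P$ is the unique maximizer of some linear function. By A.2, it is a permutation of $v^0$ or $v^1$, possibly with some entries set to zero.

Suppose it has at most $\lambda$ positive entries. Then $\mathcal P$ contains the box in which these entries range over $[0,b]$ and the others are zero. The point must be a vertex of this box, which is the first form.

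Otherwise, $g_0\le0$ and the point is a permutation of $v^1$. By (5), exactly the first $\lambda-\lambda'$ entries of $v^1$ equal $b$. By construction, the last $\lambda'$ of its positive entries equal $a$. The remaining positive entry is $Q-(\lambda-\lambda')b-\lambda'a=r+\lambda'(b-a)$. □

### A.4. Proof of Proposition 3

By symmetry, take $A=[k]$. Since $\lambda\ge\lambda'$, we have $g_0\le0$ and $1\le k\le\lambda$. The polytope $\mathcal P$ contains $0$ and $b$ times each unit vector, so it is full dimensional. Let $F$ be the face on which (4) is tight. It contains $v^0$ and $v^1$, and it is invariant under permutations within each of the blocks $A$ and $\mathcal T\setminus A$.

*Case 1: $k=1$ or $Q>(\lambda+1)a$.* On each block with at least two elements, one of $v^0$ and $v^1$ is nonconstant:

- On $\mathcal T\setminus A$, use $v^0$ if $k<\lambda$, and use $v^1$ if $k=\lambda$.
- On $A$, with $k\ge2$, we have $v^1_1>a$, and $v^1_k<b$ because $g_k>0$. At most one entry of $v^1$ lies in $(a,b)$, so $v^1_1\ne v^1_k$.

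Suppose that $\pi\cdot x$ is constant on $F$. Two unequal entries in a block can be moved to any two positions of that block and then swapped without leaving $F$. Hence $\pi$ has a constant value $\sigma$ on $A$ and a constant value $\sigma'$ on $\mathcal T\setminus A$. By (5), the equation $\pi\cdot v^0=\pi\cdot v^1$ reads $\sigma g_k=\sigma'(g_k+r)$, so $\sigma'=\rho\sigma$. Thus only one hyperplane contains $F$, and $F$ is a facet.

*Case 2: $k\ge2$ and $Q=(\lambda+1)a$.* Here $g_j=j(b-a)$ for all $j$. So (4) for $A$ is the sum of the inequalities (4) for the singletons in $A$, and these define facets by Case 1. If $r=0$, all these inequalities coincide up to scaling, and $F$ is a facet. If $r>0$, the singleton inequalities define distinct facets. Then $F$ is their intersection and is not a facet. □

### A.5. Proof of Lemma 1

We drop the subscript $t$ from $\alpha,\beta,\tau_1,\tau_2,m$, and $M$. Let $N=\alpha+\beta+1$ and $n=\max\{\alpha,\beta\}$. Definition 1 gives $\phi(\alpha,\beta)+\Delta(\alpha,\beta)=Nn$.

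If $\tau_1=\tau_2=0$, then $m=n$, and (6) gives $M\ge a+nV>\overline V+(m-1)V$. Otherwise, Definition 2 gives $Q-(\tau_1+\tau_2)a\ge\omega_4(\alpha,\beta)-a$, so $M\ge\overline V+nV\ge\overline V+(m-1)V$. In both cases $M>0$.

Now take a point of $\mathcal D$. Ramping from the offline period nearest to $t$, using (1e)–(1g), shows that

$$y_t=1\ \text{ and }\ y_s=0\quad\Longrightarrow\quad x_t\le\overline V+(|s-t|-1)V.\tag{10}$$

If $y_t=0$, then $x_t=0<M$. If $y_t=1$ and some period of $W_t$ is offline, then (10) gives $x_t\le\overline V+(m-1)V\le M$. Finally, suppose that all of $W_t$ is online. Then $x_s\ge x_t-|s-t|V$ for $s\in[t-\alpha,t+\beta]_{\mathbb Z}$, and each of the other $\tau_1+\tau_2$ periods of $W_t$ produces at least $a$. Summing gives

$$Q\ge Nx_t-\Delta(\alpha,\beta)V+(\tau_1+\tau_2)a,$$

which is $x_t\le M$. □

### A.6. Proof of Proposition 4

Take a point of $\mathcal D$. For $j\in[2,T]_{\mathbb Z}$, let $s=\min\{j+\ell-1,T\}$. Summing (1d) over $[s-\ell+1,j-1]_{\mathbb Z}$ and applying (1c) at $s$ gives

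$$y_{j-1}+u_j\le y_{s-\ell}+\sum_{i=s-\ell+1}^{s}u_i\le1.$$

Together with (1b) and (1d), this yields the following facts.

**(F)** We have $u\ge0$ and $z\ge0$. Moreover, $u_j=1$ if $(y_{j-1},y_j)=(0,1)$, and $u_j=0$ if $(y_{j-1},y_j)=(1,1)$.

By (6), $t+k\le T$. By (F) and Lemma 1, all four terms on the right side of (7) are nonnegative, so we may assume that $y_t=1$. Let $[t-p,t+q]_{\mathbb Z}$ be the maximal online interval in $\mathcal T$ that contains $t$.

If $p<L$, then $t-p\ge2$, so $y_{t-p-1}=0$ and $u_{t-p}=1$. If in addition $\kappa_p=p$, the first two terms of (7) total at least $\overline V+pV$, and (10) finishes the proof. We may therefore assume that either $p\ge L$, or $\max\{1,L-k\}\le p<L$ and $\kappa_p=L-1-p$. In both cases, $e=(L-1-p)^+$ satisfies

$$\sum_{j=0}^{L-1}\kappa_ju_{t-j}\ge e\qquad\text{and}\qquad e\le\min\{L-2,\,k-1\}.$$

The second inequality shows that $t+e+1\in S\cup\{t+k\}$. Hence the intervals $[i,d_i-1]_{\mathbb Z}$, for $i\in S$ with $i\ge t+e+1$, partition $[t+e+1,t+k-1]_{\mathbb Z}$.

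For $t+e+1\le i\le t+q$, the periods $i-L,\dots,i$ are all online, so $z_i=1$ by (F). Every period of $[t+e+1,t+\min\{q,k-1\}]_{\mathbb Z}$ thus lies in an interval of the partition whose left end $i$ has $z_i=1$. Therefore

$$\sum_{i\in S}(d_i-i)z_i\ge\min\{q,k-1\}-e,$$

and the first three terms of (7) total at least $\overline V+\min\{q,k-1\}V$.

If $q<k$, then period $t+q+1\le T$ is offline, and (10) gives (7). If $q\ge k$, then $z_{t+k}=1$, so the right side of (7) is at least $M_t$, and Lemma 1 gives (7). □

### A.7. Proof of Proposition 5

Given a point of $\mathcal D$, reverse time by setting

$$\tilde x_s=x_{T+1-s},\qquad \tilde y_s=y_{T+1-s},\qquad \tilde u_s=w_{T+2-s},\qquad \tilde t=T+1-t.$$

The reversed $z$-variables are $\tilde z_{T+1-i}=z_{i+L}\ge0$. By (1d), $w\ge0$. Since $y_{j-1}+u_j\le1$, we have $w_j=1$ if $(y_{j-1},y_j)=(1,0)$ and $w_j=0$ if $(y_{j-1},y_j)=(1,1)$. So the reversed point satisfies (F). It also satisfies (1e) and (10), which are symmetric in time.

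Moreover, $\tilde t\ge L+1$ and $\tilde t+k\le T$. Since $k\le\alpha_t$, Lemma 1 gives $\tilde x_{\tilde t}\le M_t$ and $M_t\ge\overline V+(k-1)V$. These are the only facts used in A.6 to derive (7). Applying that argument to the reversed point, with the constant $M_t$ and the set $\{T+1-i:i\in S\}$, gives (8). □
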